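\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\gc}{g_{\mathrm{comp}}}
\newcommand{\gm}{g_{\mathrm{mono}}}

\begin{document}

\title[Renewable capacities with an adapting reserve]{Sharp thresholds in a mean field model of renewable capacities with an adapting reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alasseur, Basei, Bertucci and Cecchin proved well-posedness and exponential convergence for a model of renewable capacity $k$ with a fixed reserve $y$. They left open the existence of a solution to the master equation when the reserve follows $\dot y=f(k,y)$. We study this problem for $f\in C^1$ with $\partial_yf<0$, on a rectangle of states with an inward pointing condition. Let $r$ and $\delta$ be the discount and depreciation rates. For competitive producers, there is a unique Lipschitz solution leaving the rectangle invariant if $\partial_yf-\partial_kf\le r+\delta$. It is classical if the inequality is strict and the payoff is $C^1$. If $\partial_yf-\partial_kf\le0$, the stationary state is unique and, when the payoff is $C^1$ near it, attracts all equilibria at an exponential rate which we determine. Analytic examples show that neither bound can be raised. For the linear reserve of the original model, under the original constraints and with a positive installation cost, we obtain a classical solution and exponential convergence without either bound.
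\end{abstract}

\maketitle

\section{Introduction}

Each new wind or solar plant lowers the spot price of electricity, and with it the revenue of all the other plants. This cannibalization makes investment self-limiting, as long as the rest of the production system stays as it is. In practice conventional plants are retired when renewables enter, which pushes the price up again. Investment today may then make investment tomorrow more profitable, and it is no longer clear that a given subsidy determines the path of the market.

Alasseur, Basei, Bertucci and Cecchin \cite{ABBC} describe such a market by a master equation for the value of one unit of capacity, in the spirit of mean field games (MFG) \cite{LL,Ber,BBLL}. Their main theorem concerns a fixed conventional capacity, or reserve. The master equation is then a well-posed singular ODE, and the renewable capacity converges to a unique stationary state at an exponential rate no smaller than the depreciation rate $\delta$. In \cite[\S3]{ABBC} the reserve $y$ reacts to the renewable capacity $k$ through a drift $f(k,y)$. There, existence of a classical or Lipschitz solution is left open and convergence is only observed numerically. The authors suspect that existence requires some structure on $f$, and their simulations suggest that it holds for linear $f$.

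Later work has developed the model in other directions. Hubert, Lolas and Sircar \cite{HLS} consider a finite horizon and heterogeneous producers, and Campi and Wu \cite{CW} add a common noise and a Stackelberg planner. Calvia, Federico, Ferrari and Gozzi \cite{CFFG} prove uniqueness and convergence in a related investment game. These models have no second stock reacting to the first. Master equations with such an additional variable are solved on finite horizons by Bertucci and Meynard \cite{BM} under joint monotonicity assumptions. Remark \ref{rem:mono} shows how restrictive that approach is here. Methods based on an order \cite{LS,MZ,DFFN} give minimal and maximal solutions, which need not coincide.

In this paper we extend the theorem of \cite{ABBC} to an adapting reserve. We assume that $\partial_yf<0$ and work on a rectangle of states, under an inward pointing condition which is implied by the constraints used in \cite{ABBC}. The relevant quantity is
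\[
\theta=\max\,(\partial_yf-\partial_kf).
\]
For $f=\gamma-ak-by$ it equals $a-b$, so $\theta\le0$ means that one unit of renewable capacity displaces at most one unit of reserve. Let $r$ be the discount rate. If $\theta\le r+\delta$, equilibria are unique and the master equation has a unique Lipschitz solution, which is classical if $\theta<r+\delta$ and the payoff is $C^1$ (Theorem \ref{thm:wp}). If $\theta\le0$, there is a single stationary state. When the payoff is $C^1$ near it, it attracts every equilibrium, and the optimal exponential rate is given by a cubic equation (Theorem \ref{thm:conv}). These results cover competitive producers with any Lipschitz non-increasing price function, and also the monopoly when $\partial_kf\le0$.

Both thresholds are sharp, already for the price function of \cite{ABBC} and analytic $f$ (Theorem \ref{thm:sharp}). For each $\theta>0$ there is an example with at least three stationary states, and for each $\theta>r+\delta$ there is one with no continuous solution. These examples are nonlinear. For the linear reserve, under the constraints of \cite{ABBC} and with a positive installation cost, we prove that a classical solution exists and that the capacities converge for all $a,b>0$ (Corollary \ref{cor:lin}). Thus both expectations of \cite{ABBC} are correct. Finally, in the competitive case, existence and uniqueness of equilibria persist under a common noise in the coefficients if $\sup(|\partial_kf|+\partial_yf)<r+\delta$ (Theorem \ref{thm:noise}).

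The main point of the proof is a change of variables which makes the three-dimensional characteristic system cooperative, in the sense of \cite{Smith}, whenever $\theta\le r+\delta$. Without a reserve, a forward comparison of characteristics is used in \cite{HLS}. We also adapt Birkhoff's contraction argument for positive matrices \cite{Bir} and the classical use of strict supersolutions in convex problems \cite{Amann}. The mechanism behind non-existence, an unstable spiral which leaves room for self-fulfilling expectations, goes back to Krugman \cite{Kru} and Matsuyama \cite{Mat}.

Section \ref{sec:main} presents the model and proves well-posedness and convergence. Section \ref{sec:sharp} contains the counterexamples, and Section \ref{sec:noise} deals with common noise.

\section{Renewable capacity development with an adapting reserve}\label{sec:main}

\subsection{The model}
Fix $r,\delta,\lambda>0$ and an installation cost $\alpha\ge0$, and put $\rho=r+\delta$. The state $X_t=(K_t,Y_t)$ consists of the renewable capacity and the reserve. It evolves by
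\begin{equation}\label{eq:dyn}
\dot K_t=\lambda(u_t-\alpha)-\delta K_t,\qquad \dot Y_t=f(X_t),\qquad u_t=\int_t^\infty e^{-\rho(s-t)}g(X_s)\,ds ,
\end{equation}
where $u_t$ is the value of a unit of capacity. Writing $u_t=U(X_t)$ leads to the master equation
\begin{equation}\label{eq:master}
-\rho U+\big(\lambda(U-\alpha)-\delta k\big)\partial_kU+f\,\partial_yU+g=0 .
\end{equation}
The payoffs of \cite{ABBC}, for competitive producers and for a monopoly, are
\[
\gc=h\Big(\frac{p}{k+y+\epsilon}-c\Big)^+,\qquad \gm=\frac{hp(y+\epsilon)}{(k+y+\epsilon)^2}-hc ,
\]
with $h,p,\epsilon>0$. The costs $c$ and $\alpha$ are net of subsidies. We shall use the notation
\[
V=\lambda(U-\alpha)-\delta k,\qquad H=\lambda(g-\rho\alpha)-\rho\delta k .
\]

\textbf{Assumptions.} The state space is $D=[0,\bar k]\times[0,\bar y]$, with $\bar k,\bar y>0$. In Sections \ref{sec:main} and \ref{sec:sharp} we assume
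\begin{itemize}
\item[(A1)] $f\in C^1(D)$ and $\partial_yf<0$ on $D$;
\item[(A2)] $H(0,y)\ge0\ge H(\bar k,y)$ and $f(k,0)\ge0\ge f(k,\bar y)$ for all $(k,y)\in D$;
\end{itemize}
together with one of the following:
\begin{itemize}
\item[(C)] $g(k,y)=G(k+y)$, with $G$ Lipschitz and non-increasing on $[0,\bar k+\bar y]$;
\item[(M)] $g\in C^1(D)$, $\partial_kg<0$, $\partial_kg\le\partial_yg$ and $\partial_kf\le0$ on $D$.
\end{itemize}
The payoff $\gc$ satisfies (C), and $\gm$ satisfies (M) when $\partial_kf\le0$. Condition (A2) says that the state would not leave $D$ if producers expected the current payoff to last forever. We set $\theta=\max_D(\partial_yf-\partial_kf)$.

\medskip
\textbf{Equilibria and solutions.} An \emph{equilibrium} is a $C^1$ path $X:[0,\infty)\to D$ satisfying \eqref{eq:dyn}. Equivalently, it is a path in $D$ which solves
\begin{equation}\label{eq:ode}
\ddot K=r\dot K-H(X),\qquad \dot Y=f(X).
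\end{equation}
Indeed, \eqref{eq:ode} follows by differentiating \eqref{eq:dyn}. Conversely, a solution of \eqref{eq:ode} in $D$ satisfies
\begin{equation}\label{eq:Kdot}
\dot K_t=\int_t^\infty e^{-r(s-t)}H(X_s)\,ds ,
\end{equation}
since an additional multiple of $e^{rt}$ would make $K$ unbounded. Then $u=\alpha+(\dot K+\delta K)/\lambda$ is a bounded solution of $\dot u=\rho u-g(X)$, which gives \eqref{eq:dyn}. The \emph{stationary states} are the constant equilibria, that is, the common zeros of $H$ and $f$.

As in \cite{BLL}, we define solutions along characteristics. A \emph{solution} of \eqref{eq:master} is a continuous $U:D\to\R$ such that from each $x\in D$ there starts an equilibrium with $u_t=U(X_t)$ for all $t$. For Lipschitz functions, and in particular for $C^1$ functions, this is the usual notion with the requirement that $D$ be invariant.

\begin{lem}\label{lem:ae}
A Lipschitz function $U$ is a solution if and only if it satisfies \eqref{eq:master} almost everywhere and $V(0,y)\ge0\ge V(\bar k,y)$ for all $y$.
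\end{lem}

\begin{proof}
If $U$ is a solution, differentiate $u_t=U(X_t)$ at $t=0$ when $X_0$ is a point of differentiability. This gives \eqref{eq:master}, and the inequalities hold because $X$ stays in $D$.

Conversely, the Lipschitz field $(V,f)$ generates a semiflow $\Phi_t$ on $D$, and each $\Phi_t$ is bi-Lipschitz onto its image. By Fubini's theorem, for almost every $x$, the function $U$ is differentiable and satisfies \eqref{eq:master} at $\Phi_t(x)$ for almost every $t$. Integration gives $U(x)=\int_0^\infty e^{-\rho t}g(\Phi_t(x))dt$ for these $x$, and then for all $x$ by continuity. The semigroup property concludes the proof.
\end{proof}

Equilibria always exist, so the difficulty lies in uniqueness and regularity.

\begin{prop}\label{prop:ex}
From every $x\in D$ there starts an equilibrium. If it is unique for every $x$, then it depends continuously on $x$, locally uniformly in time, and \eqref{eq:master} has exactly one solution.
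\end{prop}

\begin{proof}
Choose $\beta>\delta$ such that $\Lambda=\beta(r+\beta)$ exceeds the Lipschitz constant of $H$ in $k$. By (A2), $0\le H+\Lambda k\le\Lambda\bar k$ on $D$. Let $x=(k_0,y_0)$. For a continuous $K:[0,\infty)\to[0,\bar k]$, the solution of $\dot Y=f(K,Y)$, $Y_0=y_0$, stays in $[0,\bar y]$. Define $Z=T_xK$ by
\begin{equation}\label{eq:T}
\dot Z_t+\beta Z_t=\int_t^\infty e^{-(r+\beta)(s-t)}\big(H(K_s,Y_s)+\Lambda K_s\big)ds,\qquad Z_0=k_0 .
\end{equation}
The right-hand side lies in $[0,\beta\bar k]$, so $0\le Z\le\bar k$ and $|\dot Z|\le\beta\bar k$. For locally uniform convergence, $T_x$ is therefore a continuous self-map of a closed convex set, with relatively compact range. It has a fixed point by the Schauder--Tychonoff theorem. Now \eqref{eq:ode} says that $W=\dot K+\beta K$ solves $\dot W=(r+\beta)W-H-\Lambda K$, and $W$ is bounded along an equilibrium. Hence the fixed points correspond exactly to the equilibria from $x$.

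By \eqref{eq:ode} and \eqref{eq:Kdot}, the set of all equilibria is compact in $C^1_{loc}$. Uniqueness thus implies continuous dependence. Then $U(x):=u_0$ is a solution, because time shifts of equilibria are equilibria, and no other choice is possible.
\end{proof}

\subsection{The master equation: competitive and monopoly equilibrium}
We consider two regimes. The first bounds the reaction of the reserve, and the second restricts its shape:
\begin{itemize}
\item[(R1)] $\theta\le r+\delta$;
\item[(R2)] (C) holds, $G$ is convex, $f$ is concave, $\partial_kf\le0$ and $H(\bar k,0)<0$.
\end{itemize}

\begin{thm}\label{thm:wp}
Assume {\rm(R1)} or {\rm(R2)}. Then there is exactly one equilibrium from each point of $D$, and \eqref{eq:master} has exactly one solution $U$. This solution is Lipschitz.

If $\theta<r+\delta$ or {\rm(R2)} holds, then $U\in C^1(D)$ in each of the following cases:
\begin{itemize}
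\item[(a)] $g\in C^1(D)$;
\item[(b)] $g=\gc$, $\alpha>0$, and $f$ is real analytic in a neighbourhood of $D$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: differences of equilibria.} In case (C) we write $\nabla g=(G',G')$. Where $G$ is not differentiable, $G'$ means the right derivative if $G$ is convex, and $0$ otherwise. The difference $(\xi,\eta)=X-X'$ of two equilibria solves
\begin{equation}\label{eq:lin}
\ddot\xi=r\dot\xi+\rho\delta\xi+m_1\xi+m_2\eta,\qquad \dot\eta=-a\xi-b\eta ,
\end{equation}
where $(a,b)$ and $(m_1,m_2)$ are the averages of $-\nabla f$ and $-\lambda\nabla g$ over the segment $[X'_t,X_t]$. These coefficients are measurable in $t$ and bounded in terms of the data. When they are evaluated at $X_t$, we call \eqref{eq:lin} the linearization along $X$.

\smallskip
\emph{Step 2: uniqueness and the Lipschitz bound under {\rm(R1)}.} Put
\[
\sigma=\max(\theta,0),\qquad \kappa=(\rho-\sigma)(\sigma+\delta)\ge0 .
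\]
Choose $N>0$ such that $\partial_kf+N\partial_yf\le0$ and $\partial_kg+N\partial_yg\le0$ on $D$. Every large $N$ will do in case (C), and every small $N$ in case (M). Averaging gives
\begin{equation}\label{eq:signs}
a-b\le\sigma,\qquad a+Nb\ge0,\qquad m_1-m_2\ge0,\qquad m_1+Nm_2\ge0 .
\end{equation}
Introduce the variables
\[
w_1=\xi+\eta,\qquad w_2=N\xi-\eta,\qquad w_3=\dot\xi-\sigma\xi ,
\]
so that $(N+1)\xi=w_1+w_2$ and $(N+1)\eta=Nw_1-w_2$. Since $\kappa=\rho\delta+\sigma(r-\sigma)$, system \eqref{eq:lin} becomes $\dot w=A(t)w$ with
\[
A=\frac1{N+1}\begin{pmatrix}
\sigma-a-Nb&\sigma-a+b&N+1\\
N\sigma+a+Nb&N\sigma+a-b&N(N+1)\\
\kappa+m_1+Nm_2&\kappa+m_1-m_2&(r-\sigma)(N+1)
\end{pmatrix}.
\]
By \eqref{eq:signs}, there is a constant $C$ such that, entry by entry,
\[
A(t)\ge A_0:=\begin{pmatrix}-C&0&1\\0&-C&N\\ \frac{\kappa}{N+1}&\frac{\kappa}{N+1}&-C\end{pmatrix}.
\]
The propagator therefore satisfies $R(t,s)\ge e^{(t-s)A_0}\ge0$ for $t\ge s$. So there are $c_0,C_0>0$, depending only on the data, with the following properties. The entries of $R(t+1,t)$ lie in $[0,C_0]$, those of its third column are at least $c_0$, and all of them are at least $c_0$ if $\kappa>0$.

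We claim that, for a difference of equilibria and at any time,
\begin{equation}\label{eq:cone}
w_1\ge0\ \text{ and }\ w_2\ge0\quad\Longrightarrow\quad w_3\le0 .
\end{equation}
Suppose this fails at $t_0$. Then $w\ge0$ on $[t_0,\infty)$, and so $\xi\ge0$ and $m_1\xi+m_2\eta\ge0$ there. The function
\[
v=\lambda(u-u')=\dot\xi+\delta\xi=w_3+(\sigma+\delta)\xi
\]
is positive at $t_0$ and satisfies $\dot v=\rho v+m_1\xi+m_2\eta\ge\rho v$. This is impossible, as $v$ is bounded.

If $c_0w_3(0)>C_0(|w_1(0)|+|w_2(0)|)$, all components of $w(1)$ are positive, contrary to \eqref{eq:cone}. Exchanging $X$ and $X'$, we conclude that $c_0|w_3(0)|\le C_0(|w_1(0)|+|w_2(0)|)$. In particular $X_0=X'_0$ forces $w\equiv0$. Proposition \ref{prop:ex} now provides $U$, and the same inequality shows that $U$ is Lipschitz.

For later use, note that \eqref{eq:cone} at $t=0$ gives $V(x+(\xi,\eta))-V(x)\le\sigma\xi$ whenever $-\xi\le\eta\le N\xi$ and both points lie in $D$. Take first $\eta=0$. In case (C), take also $\xi=\eta/N$ and let $N\to\infty$. We obtain
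\begin{equation}\label{eq:mon}
\partial_kV\le\sigma\ \text{ a.e.},\qquad\text{and in case (C)}\quad\partial_yV\le0\ \text{ a.e.}
\end{equation}

\smallskip
\emph{Step 3: uniqueness and the Lipschitz bound under {\rm(R2)}.} Fix an equilibrium $X$. Let $a\ge0$, $b>0$ and $m=m_1=m_2\ge0$ be the coefficients of the linearization along $X$, and set
\[
\mathcal L(\varphi,\psi)=\big(-\ddot\varphi+r\dot\varphi+(\rho\delta+m)\varphi-m\psi,\ \ \dot\psi+b\psi-a\varphi\big).
\]
The function $H$ lies above its supporting plane at $X_t$, and $f$ lies below its tangent plane. Evaluating these inequalities along another equilibrium $X'$, and then at $(\bar k,0)$, we get componentwise
\begin{equation}\label{eq:subsuper}
\mathcal L(K-K',Y'-Y)\le0,\qquad \mathcal L(\bar k-K,Y)\ge\big(-H(\bar k,0),f(\bar k,0)\big).
\end{equation}
Let $\varphi=\bar k-K+e_1$ and $\psi=Y+e_2$, where we choose first $e_2>0$ and then $e_1>0$ small. Both components of $\mathcal L(\varphi,\psi)$ are then at least some $2e_0>0$. As $\varphi,\dot\varphi,\psi$ are bounded, there is $\nu>0$ such that both components of $\mathcal L(e^{\pm\nu t}\varphi,e^{\pm\nu t}\psi)$ are at least $e_0e^{\pm\nu t}$. None of these constants depends on $X$.

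Let $(\xi,\zeta)\in W^{2,\infty}_{loc}\times W^{1,\infty}_{loc}$ be bounded, with $\mathcal L(\xi,\zeta)\le0$ almost everywhere. We claim that
\begin{equation}\label{eq:max}
(\xi_t,\zeta_t)\le d\,e^{-\nu t}(\varphi_t,\psi_t),\qquad d=\max(\xi_0/e_1,\ \zeta_0/e_2,\ 0).
\end{equation}
Let $\tau\ge0$ be the least number for which $(\tilde\varphi,\tilde\psi)=(de^{-\nu t}+\tau e^{\nu t})(\varphi,\psi)-(\xi,\zeta)$ is non-negative on $[0,\infty)$, and suppose $\tau>0$. Both components are positive at $0$ and grow like $e^{\nu t}$, so one of them vanishes at some $t_0\in(0,\infty)$. Moreover $\mathcal L(\tilde\varphi,\tilde\psi)\ge(\tau e_0,\tau e_0)$. If $\tilde\psi(t_0)=0$, the derivative of $\tilde\psi$ is positive almost everywhere near $t_0$. If $\tilde\varphi(t_0)=0$, its derivative vanishes at $t_0$, and so its second derivative is negative almost everywhere near $t_0$. Both cases contradict non-negativity, and \eqref{eq:max} follows.

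Apply \eqref{eq:max} to the first inequality of \eqref{eq:subsuper}, and then exchange $X$ and $X'$. This gives
\begin{equation}\label{eq:incr}
|X_t-X'_t|\le Ce^{-\nu t}|X_0-X'_0| .
\end{equation}
Hence equilibria are unique, and $U$ is Lipschitz by the formula for $u_0$ in \eqref{eq:dyn}.

\smallskip
\emph{Step 4: differentiability.} Assume $\theta<\rho$ or (R2). Let $X$ be the equilibrium from $x$, and call $x$ \emph{regular} if $g$ is $C^1$ near $X_t$ for almost every $t$. We show that at a regular point there is a linear form $L_x$ such that
\begin{equation}\label{eq:strict}
V(x_n)-V(x'_n)=L_x(x_n-x'_n)+o(|x_n-x'_n|)\qquad\text{whenever }x_n,x_n'\to x .
\end{equation}
Divide the difference of the equilibria from $x_n\neq x_n'$ by $|x_n-x'_n|$. We get solutions of \eqref{eq:lin} with bounded initial data $(\xi_0,\eta_0,\dot\xi_0)$. Their coefficients converge boundedly and almost everywhere to those of the linearization along $X$. So every subsequence has a further subsequence converging in $C^1_{loc}\times C_{loc}$ to a solution of this linearization. It suffices to find a vector space $E$ of solutions, depending only on $x$, which contains all these limits and on which $(\xi,\eta)\mapsto(\xi_0,\eta_0)$ is injective. Indeed $\dot\xi_0$ is then a linear function of $(\xi_0,\eta_0)$ on $E$, which yields \eqref{eq:strict}.

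Under (R2), take for $E$ the bounded solutions. It contains the limits by \eqref{eq:incr}, and injectivity follows from \eqref{eq:max} applied to $\pm(\xi,-\eta)$.

If $\theta<\rho$, then $\kappa>0$. Let $\bar w$ be the solution with $\bar w(0)=(0,0,1)$. For integers $j\ge1$ the components of $\bar w(j)$ are positive, with ratios at most $C_0/c_0$. For any solution $w$ put $q_i(j)=w_i(j)/\bar w_i(j)$. Then
\[
q_i(j+1)=\sum_{l=1}^3\frac{R_{il}(j+1,j)\,\bar w_l(j)}{\bar w_i(j+1)}\,q_l(j).
\]
This is a convex combination with weights at least $c_0^2/(3C_0^2)$. The intervals $[\min_iq_i(j),\max_iq_i(j)]$ are therefore nested and shrink to a point $\Pi(w)$. The map $\Pi$ is linear and $\Pi(\bar w)=1$, so $E=\ker\Pi$ has the injectivity property. If $w$ is one of our limits, then by \eqref{eq:cone} its components are never all positive, nor all negative. Each interval thus contains $0$, and $w\in E$.

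If all points are regular, \eqref{eq:strict} implies that $V$ is differentiable with a continuous derivative. This settles case (a).

\smallskip
\emph{Step 5: all points are regular in case {\rm(b)}.} The payoff $\gc$ is smooth except, when $c>0$, on the line $k+y=s_c:=p/c-\epsilon$, where it vanishes. On the compact interval $I=\{k:(k,s_c-k)\in D\}$ define the analytic functions
\[
F(k)=f(k,s_c-k),\qquad\Psi(k)=\big(F'(k)+r\big)F(k)-\rho(\lambda\alpha+\delta k).
\]
Since $\alpha>0$, $F$ does not vanish at any zero of $\Psi$. Suppose that an equilibrium lies on the line for a set of times of positive measure. At almost all these times, the first two derivatives of the $C^2$ function $K+Y$ vanish. At such a time $\dot K=-F(K)$ and $\ddot K=F'(K)F(K)$. Then $\Psi(K)=0$ by \eqref{eq:ode}, and so $\dot K\ne0$.

If $\Psi$ had finitely many zeros, these times would be isolated, hence countable. Thus $\Psi\equiv0$, and $F$ has no zero in $I$. But then the motion $\dot K=-F(K)$, $Y=s_c-K$ solves \eqref{eq:ode}. By the Cauchy--Lipschitz theorem the equilibrium follows it. It reaches an end of the segment with non-zero velocity along the line and leaves $D$, a contradiction.
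\end{proof}

\begin{rem}\label{rem:mono}
Take case (C) with $G$ non-constant, and $f=\gamma-ak-by$ with $a,b>0$. A joint monotonicity argument in the spirit of \cite{BM} rests on the identity
\[
e^{rt}\frac d{dt}\Big[e^{-rt}\big(v\xi-\tfrac Q2\eta^2\big)\Big]=v^2+m\xi^2+(m+Qa)\xi\eta+Q\big(b+\tfrac r2\big)\eta^2 ,
\]
with a constant $Q\ge0$. Non-negativity of this form requires $(m+Qa)^2\le4Qm(b+r/2)$ for every slope $m$ of $-\lambda G$. This forces $\theta\le r/2$. It cannot hold at all if $G$ has a flat part, as $\gc$ does for large capacities when $c>0$.

Uniqueness of classical solutions is stated in \cite[\S3]{ABBC} for every $C^1$ drift. The argument there discards the term $(G(k_1+y_1)-G(k_2+y_2))(k_1-k_2)$, which has no sign when $y_1\ne y_2$. We have therefore not used that statement.
\end{rem}

\subsection{Stationary state and convergence}
To a stationary state $x^*$ near which $g$ is $C^1$ we attach the characteristic polynomial of \eqref{eq:lin},
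\begin{equation}\label{eq:P}
P(z)=(z+b)\big((z+\delta)(z-\rho)-m_1\big)+am_2,
\end{equation}
where $(a,b)=-\nabla f(x^*)$ and $(m_1,m_2)=-\lambda\nabla g(x^*)$. The smoothness requirement always holds for $\gm$. It holds for $\gc$ when $\alpha>0$, because $g(x^*)\ge\rho\alpha$.

\begin{thm}\label{thm:conv}
{\rm(i)} Assume $\theta\le0$ or {\rm(R2)}. Then there is exactly one stationary state $x^*$. Suppose that $g$ is $C^1$ near $x^*$. Then $P$ has one positive root and two roots with negative real parts. Let $-\omega$ be the larger of these two real parts. For every $\omega'<\omega$ there is $C$ such that all equilibria satisfy
\begin{equation}\label{eq:rate}
|X_t-x^*|\le Ce^{-\omega't}|X_0-x^*|,\qquad t\ge0 ,
\end{equation}
and for $\omega'>\omega$ there is no such $C$.

{\rm(ii)} Assume {\rm(C)}, $\partial_kf\le0$ and $\theta\le r+\delta$. Then along every equilibrium $K$ and $Y$ are eventually monotone, and $X_t$ converges to a stationary state.
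\end{thm}

\begin{proof}
By Theorem \ref{thm:wp}, the equilibria are the trajectories of the Lipschitz field $(V,f)$, and the stationary states are its zeros.

(i) By (A1) and (A2), the set $\{f=0\}$ is the graph of a continuous function on $[0,\bar k]$, and $H$ vanishes somewhere on it. Under (R2), uniqueness follows from \eqref{eq:incr}. If $\theta\le0$, then $-a/b\in[-1,N]$ by \eqref{eq:signs}, whence
\begin{equation}\label{eq:pos}
\rho\delta+m_1-\frac ab\,m_2\ge\rho\delta>0 .
\end{equation}
The difference of two stationary states is a constant solution of \eqref{eq:lin}, so it is zero.

The point $x^*$ is regular, so by \eqref{eq:strict} the field $(V,f)$ has a Jacobian matrix $J$ at $x^*$. Let $e$ point into $D$ at $x^*$; such vectors span $\R^2$. The derivative of the flow at $x^*$ in the direction $e$ is $e^{tJ}e$, and by Step 4 above it solves the linearization at $x^*$. So $J$ represents the restriction of this linear system to an invariant plane. Comparing traces, we find
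\[
P(z)=(z-\mu)\det(z-J),\qquad \mu=r-\partial_kV(x^*).
\]
If $\theta\le0$, then \eqref{eq:mon} gives $\mu>0$ and $\operatorname{tr}J<0$. By \eqref{eq:pos} we have $P(0)<0$, so $\det J>0$. The eigenvalues of $J$ thus have negative real parts. Under (R2) the same is true by \eqref{eq:incr}. In that case $\mu>0$ as well: otherwise all coefficients of $P$ would be non-negative, whereas that of $z$ is $-(rb+\rho\delta+m_1)$.

For $0<\omega'<\omega$, a quadratic Lyapunov function for $J+\omega'$ gives \eqref{eq:rate} in a forward invariant neighbourhood of $x^*$ in $D$. Let us check that every trajectory enters this neighbourhood. Under (R2) this follows from \eqref{eq:incr}. If $\theta\le0$, then $\operatorname{div}(V,f)\le\max_D\partial_yf<0$ almost everywhere, and the divergence theorem excludes periodic orbits. By the Poincar\'e--Bendixson theorem \cite[Ch.~VII]{Har}, a compact limit set of a planar flow which contains no rest point is a periodic orbit. So every trajectory accumulates at $x^*$. The entrance times are bounded, by compactness of $D$, and Gronwall's lemma extends \eqref{eq:rate} to all of $D$. Conversely, differentiating \eqref{eq:rate} at $X_0=x^*$ gives $\|e^{tJ}\|\le C'e^{-\omega't}$, and so $\omega'\le\omega$.

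(ii) We follow the classical argument for planar competitive systems \cite[Ch.~3]{Smith}. Write $(k,y)\succeq(k',y')$ if $k\ge k'$ and $y\le y'$. By \eqref{eq:mon}, $V$ is non-increasing in $y$, and $f$ is non-increasing in $k$. Kamke's comparison principle therefore holds for this order. If $V\ge0\ge f$ at $X_{t_0}$, the constant path $X_{t_0}$ is a subsolution, so $X_{t_0+\tau}\succeq X_{t_0}$ for all $\tau\ge0$. It follows that $X_{t+\tau}\succeq X_t$ for all $t\ge t_0$. The case $V\le0\le f$ is symmetric. If neither case ever occurs, $\dot K$ and $\dot Y$ never vanish. In all cases both components are eventually monotone, and their limit is a zero of $(V,f)$.
\end{proof}

\subsection{Linear reserve}
We now return to the setting of \cite[\S3.1]{ABBC}. There $g=\gc$, $f=\gamma-ak-by$ with $a,b>0$, and the rectangle is chosen so that
\begin{equation}\label{eq:orig}
\rho\delta\bar k=\lambda\big(G(0)-\rho\alpha\big),\qquad G(\bar y)\ge\rho\alpha,\qquad a\bar k\le\gamma\le b\bar y .
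\end{equation}

\begin{cor}\label{cor:lin}
Let $g=\gc$, $\alpha>0$ and $f=\gamma-ak-by$ with $a,b,\gamma>0$. Assume one of the following:
\begin{itemize}
\item[(a)] the constraints \eqref{eq:orig} hold or, more generally, {\rm(A2)} holds and $H(\bar k,0)<0$;
\item[(b)] $a\le b$, $D=[0,\gamma/a]\times[0,\gamma/b]$, and $H$ and $f$ have a common zero in $[0,\infty)^2$.
\end{itemize}
Then \eqref{eq:master} has a unique solution, which belongs to $C^1(D)$. The stationary state is unique, and all equilibria converge to it as in Theorem \ref{thm:conv}{\rm(i)}.
\end{cor}

\begin{proof}
Under \eqref{eq:orig} we have $H(0,y)\ge0$ and $H(\bar k,y)=\lambda(G(\bar k+y)-G(0))<0$, and $f$ satisfies (A2). Since $G$ is convex, (a) implies (R2). In case (b), $H$ decreases in $k$ along the line $\{f=0\}$, so $H(0,\gamma/b)\ge0\ge H(\gamma/a,0)$. This gives (A2), as $H$ is non-increasing in $y$, and $\theta=a-b\le0$. Theorems \ref{thm:wp} and \ref{thm:conv} apply in both cases.
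\end{proof}

Case (b) covers the two calibrations of \cite[\S3.3]{ABBC}, in which $r=0.1$, $\delta=\ln2/10$ and $b=1$. Here $m_1=m_2=m=\lambda hp/(k^*+y^*+\epsilon)^2$. With the stated parameters, $a=2/3$ gives $m\approx4.33$ and $\omega\approx0.31$ per year, whereas $a=1$ gives $m\approx5.77$ and $\omega\approx0.002$ per year. This agrees qualitatively with the contrast reported there, although the second rate is smaller than that simulation suggests. In particular, the lower bound $\delta$ on the rate, valid for a fixed reserve, can fail by a wide margin.

\subsection{Monopoly and subsidies}
The stationary capacities under competition and monopoly are compared in \cite{ABBC}. Uniqueness allows us to compare whole trajectories, and also different levels of subsidy.

\begin{prop}
Assume {\rm(C)}, $\partial_kf\le0$, and {\rm(R1)} or {\rm(R2)}. Let $X$ be the equilibrium from $x=(k_0,y_0)$. Let $\hat X$ be an equilibrium from $x$ for a continuous payoff $\hat g$ and a cost $\hat\alpha$ such that $\hat g-\rho\hat\alpha\le g-\rho\alpha$. Then $\hat K_t\le K_t$ for all $t$. If $g=\gc$, $\hat g=\gm$, $\hat\alpha=\alpha$ and $k_0>0$, the inequality is strict for all $t>0$.
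\end{prop}

\begin{proof}
In \eqref{eq:T} a larger $K$ produces a smaller $Y$, and $H+\Lambda k$ is non-decreasing in $k$ and non-increasing in $y$. So $T_x$ preserves the order. Since $\hat K$ is a fixed point of the map built on $\hat H\le H$, we have $T_x\hat K\ge\hat K$. Hence $T_x$ maps the closed convex set of paths above $\hat K$ into itself and has a fixed point there. By uniqueness this is $K$, and $K=T_xK\ge T_x\hat K$. Finally $\gm<\gc$ for $k>0$, so in the last case \eqref{eq:T} gives $(T_x\hat K)_t>\hat K_t$ for $t>0$.
\end{proof}

\section{Renewable capacity development with an over-reacting reserve}\label{sec:sharp}

We show that the bounds $\theta\le0$ and $\theta\le r+\delta$ cannot be raised. The reserve in our example moves slowly, but it reacts steeply when the renewable capacity crosses a given level.

\begin{thm}\label{thm:sharp}
Fix $r,\delta,h,p,\epsilon>0$ and $c\ge0$ with $c\epsilon<p$, and let $g=\gc$. There exist $\lambda,\alpha>0$ and a square $D$, on which $g$ is analytic, with the following property. For every $\theta_0>0$ there is an analytic $f$ satisfying {\rm(A1)}, {\rm(A2)}, $\partial_kf<0$ and $\theta=\theta_0$, such that
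\begin{itemize}
\item[(i)] there are at least three stationary states;
\item[(ii)] if $\theta_0>r+\delta$, then \eqref{eq:master} has no continuous solution, and some initial state admits several equilibria.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: construction.} Choose $s^*>0$ with $G(2s^*)>0$, and let $D=[0,s^*]^2$. Define $\lambda$ by
\[
m:=-\lambda G'(s^*)=\rho(\rho+\delta).
\]
Take $k^*\in(0,s^*)$ so small that $\alpha:=G(s^*)/\rho-\delta k^*/\lambda$ is positive. Put $y^*=s^*-k^*$ and $x^*=(k^*,y^*)$. Then
\[
H(k,y)=\lambda\big(G(k+y)-G(s^*)\big)-\rho\delta(k-k^*),
\]
so $H(0,y)>0>H(s^*,y)$. Fix $0<B<\min(k^*,y^*)$. For a small $b>0$, put $a=\theta_0+b$ and
\[
f(k,y)=b\big(y_b(k)-y\big),\qquad y_b(k)=y^*-B\tanh\frac{a(k-k^*)}{bB}.
\]
Then (A1) and (A2) hold, $\partial_kf<0$, $\nabla f(x^*)=-(a,b)$ and $\theta=\theta_0$.

Let $m_0>0$ be the minimum of $-\lambda G'$ on $[0,2s^*]$. Fix $\ell\in(0,B/2)$ with $m_0(B/2-\ell)>\rho\delta\ell$. Let $\Gamma_-$ and $\Gamma_+$ be the parts of the graph of $y_b$ over $[k^*-\ell,k^*)$ and $(k^*,k^*+\ell]$. For small $b$ we have $\tanh(a\ell/(bB))\ge1/2$, and then by concavity $|y_b(k)-y^*|\ge B|k-k^*|/(2\ell)$ on $\Gamma_\pm$. Consequently
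\begin{equation}\label{eq:Hsign}
\pm H\ge\Big(m_0\Big(\frac B{2\ell}-1\Big)-\rho\delta\Big)|k-k^*|>0\qquad\text{on }\Gamma_\pm .
\end{equation}
Along the graph of $y_b$, the function $H$ thus vanishes at $x^*$, to the left of $\Gamma_-$ and to the right of $\Gamma_+$. This proves (i). From now on $\theta_0>\rho$.

\smallskip
\emph{Step 2: the roots at $x^*$.} Here $P(z)=(z+b)(z+\delta)(z-\rho)-m(z-\theta_0)$. At $b=0$, our choice of $m$ turns this into
\[
(z-\rho)^2(z+\rho+\delta)+m(\theta_0-\rho).
\]
This cubic is positive on $[-\rho-\delta,\infty)$ and has a positive derivative on $(-\infty,-\rho-\delta]$. Its roots add up to $r$. Hence, for small $b$, $P$ has one negative root $z_0$ and two non-real roots $\mu\pm i\nu$ with $\mu>0$.

\smallskip
\emph{Step 3: for small $b$, every equilibrium from $(k^*\pm\ell,y_b(k^*\pm\ell))$ has $\pm\dot K_0>0$.} Suppose this fails, say with the sign $+$, along a sequence $b\to0$. We have $\|f\|_\infty\to0$, and the bounds on $\dot K$ and $\ddot K$ given by \eqref{eq:ode} and \eqref{eq:Kdot} do not depend on $b$. In the limit we obtain a path $K$ in $[0,s^*]$ with
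\[
\ddot K=r\dot K-H(K,y^*-B),\qquad K_0=k^*+\ell,\qquad\dot K_0\le0 .
\]
For $k\le K_0$ we have $H(k,y^*-B)\ge H(K_0,y^*-B)>0$. So $K$ decreases and $\ddot K$ stays below a negative constant, which is absurd. The other sign is symmetric.

Fix $b$ small enough for Steps 1--3, and suppose that \eqref{eq:master} has a continuous solution.

\smallskip
\emph{Step 4: $\pm V\ge0$ on $\Gamma_\pm$.} Otherwise, by Step 3, $V$ has strictly opposite signs at two points of the same arc, with abscissae $k_1<k_2$. Consider the curved rectangle
\[
\mathcal Q=\{k_1\le k\le k_2,\ |y-y_b(k)|\le e\}.
\]
For small $e>0$ it lies in $D$, and $H$ has no zero in it by \eqref{eq:Hsign}. Also $V$ has strictly opposite signs on its two lateral sides, and $f$ on the other two.

Let $\Phi_t(x)$ be the equilibrium from $x$ attached to $U$. It solves \eqref{eq:ode} with $\dot K_0=V(x)$, so it is continuous in $x$. As $\tau\to0$, $(\Phi_\tau(x)-x)/\tau$ converges uniformly to $(V,f)(x)$. By the Poincar\'e--Miranda theorem, $\Phi_\tau$ has a fixed point in $\mathcal Q$ for every small $\tau$. The corresponding equilibrium has $K_\tau=K_0$ and $\dot K_\tau=V(X_\tau)=\dot K_0$. Integrating \eqref{eq:ode} gives $\int_0^\tau H(X_t)dt=0$. Letting $\tau\to0$ produces a zero of $H$ in $\mathcal Q$, a contradiction.

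\smallskip
\emph{Step 5: the spiral.} By Step 4 and continuity, $V(x^*)=0$. Take $x_n\in\Gamma_+$ tending to $x^*$, and set $X^n_t=\Phi_t(x_n)$ and $d_n=|x_n-x^*|+|V(x_n)|$, so that $d_n\to0$. By \eqref{eq:lin} and Gronwall's lemma, a subsequence of $(X^n-x^*)/d_n$ converges in $C^1_{loc}$ to a non-zero solution $(\xi,\eta)$ of the linearization at $x^*$, with $\dot\eta_0=0$. As $a\xi=-\dot\eta-b\eta$, the function $\eta$ is not identically zero. By Step 2,
\[
\eta_t=c_1e^{z_0t}+c_2e^{\mu t}\cos(\nu t+\chi),
\]
and $c_2\ne0$ because $\dot\eta_0=0$. So there is a large time $t_1$ at which $\eta>0$, $\dot\eta=0$ and $\ddot\eta<0$. At that time $a\dot\xi=-\ddot\eta>0$.

Since $\dot\eta$ changes sign at $t_1$, for large $n$ there are times $t_n\to t_1$ at which $\dot Y^n=0$, $Y^n>y^*$ and $\dot K^n>0$. The point $X^n_{t_n}$ tends to $x^*$, so the first two properties place it on $\Gamma_-$. The third says that $V>0$ there, which contradicts Step 4.

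Hence there is no continuous solution. By Proposition \ref{prop:ex}, equilibria cannot be unique from every initial state.
\end{proof}

\section{Renewable capacity development with a common noise}\label{sec:noise}

We finally let prices, subsidies and the reserve policy depend on time and on an exogenous noise, such as weather or demand. Fix a filtered probability space satisfying the usual conditions. Let $G_t(s)$ and $f_t(k,y)$ be progressively measurable, and bounded and Lipschitz in the state, with deterministic constants independent of $t$. We assume that, at all times and for all outcomes, $G_t$ is non-increasing, $f_t\in C^1(D)$, and (A2) holds with $g_t=G_t(k+y)$. Condition (A1) is not needed. An equilibrium is now an adapted, absolutely continuous process in $D$ which solves the differential equations in \eqref{eq:dyn} with
\[
u_t=\mathbb E\Big[\int_t^\infty e^{-\rho(s-t)}g_s(X_s)\,ds\ \Big|\ \mathcal F_t\Big].
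\]

\begin{thm}\label{thm:noise}
Suppose that $|\partial_kf_t|+\partial_yf_t\le\sigma_0$ for a constant $\sigma_0\in[-\delta,r+\delta)$. Then there is a unique equilibrium from each $x\in D$. Almost surely, the equilibria from $x$ and $x'$ satisfy
\[
|X_t-X'_t|_\infty\le e^{\sigma_0t}|x-x'|_\infty\qquad\text{for all }t\ge0 .
\]
\end{thm}

\begin{proof}
Take $\Lambda=\beta(r+\beta)$ larger than $\rho\delta$ plus the Lipschitz constant of $\lambda G$, so that $\beta>\delta$. Define $T_x$ on continuous adapted processes with values in $[0,\bar k]$ by \eqref{eq:T}, conditioning the right-hand side on $\mathcal F_t$. As before, it maps this set into itself. If $W=\lambda(u-\alpha)+(\beta-\delta)K$ and $\dot K=W-\beta K$, then
\[
\lambda\big(du-(\rho u-g)dt\big)=dW-\big((r+\beta)W-H-\Lambda K\big)dt .
\]
For bounded processes, the formula for $u$ says that the left-hand side is the differential of a martingale, and the conditional form of \eqref{eq:T} says the same of the right-hand side. So the equilibria again correspond to the fixed points.

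Let $\sigma\in[\sigma_0,\rho)$ and $d\ge|x-x'|_\infty$, and suppose that $|K_t-K'_t|\le de^{\sigma t}$ for all $t$. With the notation of \eqref{eq:lin}, $\dot\eta=-a\xi-b\eta$ and $|a|-b\le\sigma$. Scalar comparison gives $|\eta_t|\le de^{\sigma t}$. The two values of $H+\Lambda k$ differ by $(\Lambda-\rho\delta-m)\xi-m\eta$, where $0\le m\le\Lambda-\rho\delta$. In absolute value this is at most $(\Lambda-\rho\delta)de^{\sigma t}$. Integrating \eqref{eq:T}, we find
\begin{equation}\label{eq:contr}
|(T_xK)_t-(T_{x'}K')_t|\le|k_0-k_0'|e^{-\beta t}+q_\sigma d\,(e^{\sigma t}-e^{-\beta t}),
\end{equation}
where
\[
q_\sigma=\frac{\Lambda-\rho\delta}{(r+\beta-\sigma)(\beta+\sigma)}=\frac{\Lambda-\rho\delta}{\Lambda-\rho\delta+(\rho-\sigma)(\sigma+\delta)}\le1 .
\]
Take first $x=x'$ and $\sigma=\max(\sigma_0,0)$. Then $q_\sigma<1$, and $T_x$ is a contraction for the complete metric $\operatorname{ess\,sup}\sup_te^{-\sigma t}|K_t-K'_t|$. This gives existence and uniqueness.

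Take next $\sigma=\sigma_0$ and $d=|x-x'|_\infty$. By \eqref{eq:contr}, the bound $|K_t-K'_t|\le de^{\sigma_0t}$ is preserved when we iterate $T_x$ and $T_{x'}$ from the zero process. It passes to the fixed points, and the bound on $\eta$ follows as above.
\end{proof}

When $\partial_kf\le0$, the hypothesis is a uniform version of $\theta<r+\delta$, so by Theorem \ref{thm:sharp} the constant $r+\delta$ cannot be raised here either. When $\sigma_0<0$, the market forgets its initial state exponentially fast along almost every realization of the noise. A fixed reserve corresponds to $f=-\delta y$ and $y_0=0$. Then $\sigma_0=-\delta$, and for deterministic, time-independent data we recover the estimate $|K_t-k^*|\le e^{-\delta t}|k_0-k^*|$ of \cite{ABBC}.

\end{document}
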